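# THE PRICE OF SELF-INDUCED SHIFT: LIMITS OF REDUCING EPISODIC LOSS TO CONTEXTUAL BANDITS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study how many episodes are needed for the local optimality guarantee that Daumé, Langford and Sharaf (2018) state for RESLOPE. That guarantee asks for an average of policies, learned from one loss per episode, whose regret to its own one-step deviations is at most $\epsilon$. We take two actions, returned policies that see states only through features, and horizons between $C\log^2(1/\epsilon)$ and $\epsilon^{-o(1)}$.

Although the environment is a fixed MDP, the answer depends on whether the policy class can be learned against an adversary. It is $\epsilon^{-2+o(1)}$ for every nontrivial class of finite Littlestone dimension, $\epsilon^{-3+o(1)}$ for every class of infinite Littlestone dimension and finite VC dimension, and infinite for every class of infinite VC dimension. The lower bounds hold for all learners and for averages of any size. If one-way functions secure against circuits exist, polynomial-time learners need $\Omega(\epsilon^{-3})$ episodes even for certain finite classes with an efficient cost-sensitive oracle, on which unrestricted learners come arbitrarily close to exponent 2.

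## 1 INTRODUCTION

A system that receives one loss at the end of a long episode can rarely hope to find the best policy in its class. Learning-to-search methods aim for something more modest: the learned policy should gain little from changing its behavior at any single step. RESLOPE (Daumé et al., 2018) pursues this goal by reduction to contextual bandits. Its stated regret after $N$ episodes is $\epsilon_{\rm CB}(N)/N+\epsilon_{\rm approx}$, where $\epsilon_{\rm CB}$ is the regret of the bandit algorithm and no rate is given for $\epsilon_{\rm approx}$.

On i.i.d. data, contextual bandit algorithms have regret $\tilde O(\sqrt N)$. This holds for VC classes (Beygelzimer et al., 2011), and for finite classes it can be achieved efficiently with a cost-sensitive oracle (Agarwal et al., 2014). One might therefore hope for a rate of $N^{-1/2}$. However, the bandit problem moves as the policy improves. Daumé et al. point to the drift of their residual costs, mention adversarial bandit algorithms as a possible remedy, and leave the matter open. We ask whether a better reduction could avoid paying for drift.

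We show that in general none can. Our construction (§3) makes a fixed MDP of horizon $O(\log^2(1/\epsilon))$ play about $1/\epsilon$ rounds of an online adversary, and each round costs the learner at least $1/\epsilon^2$ episodes. Take two actions, feature-based policies and a horizon $H\ge C\log^2(1/\epsilon)$. Over classes of VC dimension $d$ and Littlestone dimension $L$, the worst-case number of episodes is

$$\frac{\min\{L,\ d/\epsilon\}}{\epsilon^2},$$

up to logarithms and a factor between $H^2$ and $H^3$ (§3.3). Already for thresholds on a line, at horizon $C\log^2N$, no learner can guarantee regret below $N^{-1/3}$. We also determine how the answer changes when the regret puts a small weight $\beta$ on a reference policy.

Computationally, making the class finite does not remove the obstacle (§3.4). Assuming one-way functions, $1/3$ is the best exponent that an oracle-efficient algorithm can guarantee with constants polynomial in $H$ and $\log|\Pi|$. A simple single-deviation algorithm attains it.

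## 2 PROBLEM FORMULATION AND BACKGROUND

We consider episodic MDPs with finitely many states, a possibly random start state, actions $\{0,1\}$, horizon $H$, and a loss in $[0,1]$ revealed at the terminal state. Without loss of generality, a state records the episode so far. Each state $s$ has a feature $\phi(s)\in\mathcal X$, and we are given a class $\Pi\subseteq\{0,1\}^{\mathcal X}$.

A *policy* chooses its action at step $h$, possibly at random, as a function of the features $x_1,\dots,x_h$. It therefore sees its earlier actions only through their effect on the features. Policies need not be built from $\Pi$. We write $\Pi^H$ for those that apply a member of $\Pi$ to the current feature at each step. Let $J(\pi)$ be the expected loss of $\pi$, and let $Q^\pi(s,a)$ be the expected loss of taking $a$ in $s$ and then following $\pi$.

A *learner* plays $N$ episodes in any way it likes, observing all states, features and terminal losses. It returns an *average policy* $\mu$. This is a distribution over policies, sampled once per episode.

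### 2.1 REGRET TO ONE-STEP DEVIATIONS

Let $\mu^{h\to g}$ act as $\mu$ does, except that it plays $g(x_h)$ at step $h$. Given a reference policy $\pi^{\rm ref}$ and $\beta\in[0,1]$, the combined regret of Chang et al. (2015) and Daumé et al. (2018, Theorem 2) is

$$\mathrm{Reg}_\beta(\mu)=\beta\big[J(\mu)-J(\pi^{\rm ref})\big]+(1-\beta)\sum_{h=1}^H\Big[J(\mu)-\min_{g\in\Pi}J(\mu^{h\to g})\Big].$$

RESLOPE uses $\beta=0$ for reinforcement learning and in its multi-deviation form. Averaging policies step by step gives a single randomized policy, so our lower bounds cover that reading of "average" too.

Let $N_\beta(\Pi,H,\epsilon)$ be the least $N$ for which some learner, given any $\pi^{\rm ref}\in\Pi^H$, achieves $\mathbb E\,\mathrm{Reg}_\beta\le\epsilon$ on every MDP.

We call an MDP *realizable* if there is a $\pi^*\in\Pi^H$ whose action minimizes $Q^\pi(s,\cdot)$ at every state $s$, for every policy $\pi$. Every cost-sensitive problem generated by roll-outs then has an optimal solution in $\Pi$. This does not require the cost functions themselves to form a small class.

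### 2.2 BATCH AND ONLINE LEARNABILITY

Learning from i.i.d. data is governed by the VC dimension, and learning against an adversary by the *Littlestone dimension* (Littlestone, 1988). The latter is at least $L$ if there is a map $\xi$ from binary strings of length less than $L$ into $\mathcal X$ such that every $b\in\{0,1\}^L$ has some $g\in\Pi$ with

$$g\big(\xi(b_1,\dots,b_{k-1})\big)=b_k\qquad\text{for all }k\le L.\tag{1}$$

It lies between the VC dimension and $\log_2|\Pi|$. The thresholds $x\mapsto\mathbf 1[x\le\theta]$ have VC dimension one and infinite Littlestone dimension, as witnessed by the binary expansions $\xi(b)=0.b1$.

We write $\Pi^{\otimes d}$ for the class on $d$ disjoint copies of $\mathcal X$ that uses any member of $\Pi$ on each copy. A *cost-sensitive oracle* takes pairs $(x_i,c_i)\in\mathcal X\times\mathbb R^2$ and returns a $g\in\Pi$ minimizing $\sum_ic_i(g(x_i))$.

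## 3 PROPOSED CONSTRUCTION

Picture a building whose corridors fork repeatedly, with a keypad at each fork. Typing a nearly correct code sends you right, and anything else sends you left. Rooms further to the right pay slightly better. Each room also pays a tiny, noisy bonus for every correct digit at the last keypad you failed.

Unless you reach the rightmost room, you always regret some digit. Yet you cannot start learning a code until you can open every keypad to its left. A walk meets only $D$ keypads, but you must learn $2^D-1$ codes, one after another.

### 3.1 KEY IDEA: STORING MANY CODES IN ONE CLASSIFIER

A small policy class must be able to type all of these codes. Equation (1) allows this. The features shown at a keypad encode the codes of the keypads to its left at the same depth, and one member of $\Pi$ per time step then types every code correctly. The features give nothing useful away, because they reveal only codes that the learner no longer needs.

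Averaging is the other difficulty. In a typical hard instance for local search, a deviation that helps one policy hurts another, and the two effects cancel in an average. In our instance, correcting a digit never hurts any policy, so nothing cancels.

### 3.2 THE ENVIRONMENT

The parameters are $T=2^D$, a block length $m\ge4$ with $Dm\le H$, and $0<\delta\le1/(2T)$. We assume that (1) holds with $L\ge T/2$.

**Tree.** Take a complete binary tree with leaves $0,\dots,T-1$ from left to right. For $1\le v<T$, *node $v$* is the lowest common ancestor of leaves $v-1$ and $v$. Each node has an independent uniform code $z_v\in\{0,1\}^m$, drawn once before learning.

**Transitions.** An episode starts at the root and spends a block of $m$ steps at each node it visits. Let $\alpha_v$ be the fraction of the actions taken at $v$ that match the corresponding bits of $z_v$. If $\alpha_v\ge3/4$, the episode *passes* $v$ and moves right. Otherwise it moves left. Any steps after the first $Dm$ show a fixed feature and have no effect. The state consists of the nodes, features and actions so far.

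**Features.** Let $v_1<v_2<\cdots$ be the nodes at one depth. The feature at the $i$th step of node $v_k$ is
$$\xi(z_{v_1,i},\dots,z_{v_{k-1},i}).$$

**Loss.** An episode ending at leaf $t$ has passed node $t$ if $t\ge1$, and has visited and failed node $t+1$ if $t<T-1$. Its *score* is $S=t+\alpha_{t+1}$ if $t<T-1$, and $S=T-1$ otherwise. The last transition leads to a terminal state of loss $1$ with probability $3/4-\delta S$, and to one of loss $0$ otherwise.

### 3.3 THEORETICAL ANALYSIS

Our main result applies to every class and every learner (proof in Appendix A).

**Theorem 1.** *There are absolute constants $c,C>0$ with the following property. Let $\Pi$ have Littlestone dimension at least $L\ge1$. Let $\epsilon>0$ and $\beta\ge0$ satisfy $\epsilon+\beta\le1/128$, and let $H\ge C\log^2(1/\epsilon)$. For every reference policy and every learner using*

$$N\le\frac{c\,H^2}{\epsilon^2\log^2(1/\epsilon)}\,\min\Big\{L,\ \frac1{\epsilon+\beta}\Big\}$$

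*episodes, there is a realizable MDP on which $\mathbb E\,\mathrm{Reg}_\beta>\epsilon$. For the class $\Pi^{\otimes d}$, the same holds with $d$ times as many episodes.*

Each term of the minimum corresponds to a simple algorithm. The first corresponds to running an adversarial bandit learner at every step. The second corresponds to Algorithm 1, which holds the policy still while it collects each batch.

**Algorithm 1** Batched single deviations

1. Set $\pi^0=\pi^{\rm ref}\in\Pi^H$.
2. For $k=0,\dots,M-1$:
   - Draw $h$ uniformly from $\{1,\dots,H\}$.
   - Play $n$ episodes of $\pi^k$, with a uniformly random action $a_h$ at step $h$.
   - From each episode, with loss $\ell$, form the example $(x_h,\hat c)$ where $\hat c(a)=2\ell\,\mathbf 1[a=a_h]$.
   - Let $\pi^{k+1}$ be $\pi^k$ with step $h$ replaced by the oracle's answer on these examples.
3. Return the average of $\pi^0,\dots,\pi^{M-1}$ with weights proportional to $(1+\beta/H)^{-k}$.

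Both analyses use standard ideas, and neither needs realizability (proofs in Appendix B).

**Theorem 2.** *Let $0<\epsilon\le1/2$.*

*(a) If $\Pi$ has VC dimension $1\le d<\infty$ and $\pi^{\rm ref}\in\Pi^H$, then Algorithm 1 with suitable $M,n$ achieves $\mathbb E\,\mathrm{Reg}_\beta\le\epsilon$ from*
$$O\Big(\frac{H^3d\,\log(2+\beta/\epsilon)}{\epsilon^2(\epsilon+\beta)}\Big)\ \text{ episodes.}$$

*(b) If $\Pi$ has Littlestone dimension $1\le L<\infty$, then $N_0(\Pi,H,\epsilon)=O\big(H^2L\log(HL/\epsilon)/\epsilon^2\big)$.*

Together the two theorems determine the exponent for every class.

**Corollary 1.** *Fix $\Pi$ with $|\Pi|\ge2$, and let $\epsilon\to0$ with $C\log^2(1/\epsilon)\le H\le\epsilon^{-o(1)}$. Then:*

| VC dimension | Littlestone dimension | $N_0(\Pi,H,\epsilon)$ |
|---|---|---|
| finite | finite | $\epsilon^{-2+o(1)}$ |
| finite | infinite | $\epsilon^{-3+o(1)}$ |
| infinite | infinite | $\infty$ |

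*In the middle case, $N_\beta=\epsilon^{-2+o(1)}/(\epsilon+\beta)$ uniformly over $\beta\in[0,1/200]$.*

The last row holds because a class that shatters $d$ points contains $d$ copies of a class with $L=1$, so Theorem 1 applies for every $d$. The other statements are immediate.

For the worst-case formula of §1, let $L\ge d$ and take $d$ copies of a class of $2^{\lfloor L/d\rfloor}$ thresholds. This class has VC dimension $d$ and Littlestone dimension at most $L$. Theorem 1 gives $N_0=\tilde\Omega(H^2\min\{L,d/\epsilon\}/\epsilon^2)$. When $L\le d/\epsilon$, this matches Theorem 2(b) in all parameters up to logarithms. Otherwise it is within a factor $\tilde O(H)$ of Theorem 2(a).

These results limit any sharpening of the RESLOPE bound. For thresholds, large $N$ and $H\ge C\log^2N$, every learner has $\mathbb E\,\mathrm{Reg}_0>N^{-1/3}$ on some realizable MDP. If $\epsilon_{\rm CB}(N)$ stands for the $\tilde O(\sqrt N)$ guarantee available on i.i.d. data, then $\epsilon_{\rm approx}$ must be $\Omega(N^{-1/3})$. This is so whatever cost estimator, exploration strategy or number of deviations is used.

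### 3.4 ORACLE-EFFICIENT REDUCTIONS

A finite class has $L\le\log_2|\Pi|$, so Theorem 2(b) gives it the faster rate in principle. Reaching that rate efficiently is another matter (proof in Appendix C).

**Theorem 3.** *Assume that one-way functions secure against polynomial-size circuits exist, and fix an integer $r\ge1$. There are classes $\Pi_\lambda$ on $O(\lambda)$-bit features, with VC dimension one and $\log|\Pi_\lambda|=O(\lambda)$, whose members and cost-sensitive oracle are computable in polynomial time, such that the following holds.*

*Let $\epsilon=\lambda^{-r}$ and $C\log^2(1/\epsilon)\le H\le\mathrm{poly}(\lambda)$. Suppose that a learner and the average policy it returns run in time $\mathrm{poly}(\lambda)$, and that it uses at most $cH^2/(\epsilon^3\log^2(1/\epsilon))$ episodes. Then for all large $\lambda$ it has $\mathbb E\,\mathrm{Reg}_0>\epsilon$ on some realizable MDP.*

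For these classes, an unrestricted learner needs only $\tilde O(H^2\epsilon^{-2-1/r})$ episodes.

Call an algorithm *oracle-efficient* if it and its output run in time polynomial in $N$, $H$, $\log|\Pi|$ and the feature length, with oracle calls and policy evaluations at unit cost. On $\Pi_\lambda$ such an algorithm runs in ordinary polynomial time. Take $r$ large and $H=\lceil C\log^2(1/\epsilon)\rceil$. Under the assumption of Theorem 3, no oracle-efficient algorithm then guarantees

$$\mathbb E\,\mathrm{Reg}_0\le\mathrm{poly}(H,\log|\Pi|)\,N^{-a}$$

for any constant $a>1/3$. Algorithm 1 guarantees this with $a=1/3$.

## 4 RELATED WORK AND DISCUSSION

The regret studied here originates with LOLS (Chang et al., 2015). That paper also shows that algorithms restricted to local updates may need exponentially many of them to reach an exact local optimum. Our bounds concern the approximate, averaged guarantee itself, and allow arbitrary updates.

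Algorithm 1 is a relative of policy search by dynamic programming (Bagnell et al., 2004) and of conservative policy iteration (Kakade & Langford, 2002). Agarwal, Bullins and Singh (2023) improved the latter to $\tilde O(\epsilon^{-3})$ samples for a related notion of local optimality in discounted MDPs. Theorem 2(b) is the familiar passage from no-regret learning to coarse correlated equilibrium (Cesa-Bianchi & Lugosi, 2006).

The closest lower bounds we know are the $\Omega(\epsilon^{-3})$ bound for stationary points of Arjevani et al. (2023) and its adaptation to policy gradients by Paczolay et al. (2026). Both ask for a single parameter vector, and the latter works in a black-box model that hides states and actions. Our learner sees whole trajectories and may average, which by Theorem 2(b) is enough to beat $\epsilon^{-3}$ for any fixed finite class. From that literature we borrow the device of secrets that must be found in sequence. The cost of finding one code is a variant of the lower bound for linear bandits (Dani et al., 2008).

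Finding a globally optimal policy can take exponentially many episodes (Jia et al., 2023), and exploration can be cryptographically harder than regression (Golowich et al., 2024). Local guarantees are meant to avoid such barriers. In imitation learning, Li and Zhang (2022) rule out proper no-regret learners and give a hardness result for dynamic regret.

The gap between efficient batch and online learning is due to Blum (1994); see also Hazan and Koren (2016) and Bun (2020). The class in Theorem 3 is a variant of Blum's one-way sequences. Those separations use an external adversary. Our contribution is to make a fixed MDP of polylogarithmic horizon play that role against a learner who wants only local optimality. The oracle-efficient adversarial algorithms of Syrgkanis et al. (2016) do not contradict Theorem 3, since they need the contexts in advance or a small separating set.

Our results leave several things open. There is a factor of $H$ between the bounds in the cubic regime, and the upper bounds are stated only for two actions. We do not analyze RESLOPE's own updates, or its guarantee at $\beta=1$. Finally, we assume a growing horizon and feature-based returned policies. Appendix D shows that neither assumption can simply be deleted from Theorem 1, but horizons between $\log(1/\epsilon)$ and $\log^2(1/\epsilon)$ remain unresolved.

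## A PROOF OF THEOREM 1

Let $T=2^D$ be the largest power of two not exceeding $\min\{2L,\,1/(64(\epsilon+\beta))\}$, so that $T\ge2$. Set

$$m=\lfloor H/D\rfloor,\qquad\delta=10\epsilon,\qquad n_0=\Big\lfloor\frac{m^2}{1000\,\delta^2}\Big\rfloor,\qquad N_1=\Big\lfloor\frac{(T-1)(n_0+1)}2\Big\rfloor,$$

and let $q=(N_1+1)e^{-m/8}$. Then $\delta T\le1/2$ and $T(N_1+1)\le m^2/\epsilon^4$. Since $D\le\log_2(1/\epsilon)$, choosing $C$ large makes $m$ at least any desired constant multiple of $\log(1/\epsilon)$. We may therefore assume

$$m\ge400,\qquad Tq\le e^{-m/16},\qquad N_1\ge\frac{Tm^2}{8000\,\delta^2}.\tag{2}$$

We first show that low regret requires reaching the last leaf.

**Lemma 1.** *For all codes, the MDP is realizable by some $\pi^*$, and every average policy $\mu$ satisfies*
$$\sum_h\big[J(\mu)-J(\mu^{h\to\pi_h^*})\big]\ \ge\ \frac\delta4\,\Pr_\mu[\text{the episode does not end at leaf }T-1].$$

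*Proof.* Let $h$ be the $i$th step of a block. The corresponding depth has at most $T/2\le L$ nodes. By (1), some $\pi_h^*\in\Pi$ plays $z_{v,i}$ at every node $v$ of that depth. For $h>Dm$, choose $\pi_h^*$ arbitrarily.

Fix a policy and its random choices, so that each action is a function of the features so far. Fix a state at the $i$th step of node $v$. Compare the continuation after the wrong action, which ends at some leaf $t$, with the continuation after the correct action $z_{v,i}$.

The remaining features of the block are the same in both, and hence so are the remaining actions of the block. The correction therefore raises $\alpha_v$ by exactly $1/m$. There are two cases.

- *The branch at $v$ is unchanged.* All later features and actions are then unchanged. The score rises by $1/m$ if $v=t+1$, and stays the same otherwise.
- *The branch changes from left to right.* Then $t\le v-1$, so the old score is less than $t+3/4\le v-1/4$. The new score is at least $v$. The gain is at least $1/4\ge1/m$.

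A correction thus never increases the expected loss, which proves realizability.

Now suppose the policy's own episode ends at $t<T-1$. It took more than $m/4$ wrong actions at node $t+1$, and correcting any one of them gains at least $1/m$ in score. The gains over all $h$ therefore sum to at least $1/4$. Multiply by $\delta$ and take expectations. ∎

Next we bound progress at one node. Consider any procedure that plays at most $N_1+1$ episodes. Let $E_v(n)$ be the event that it passes node $v$ at a moment when both of the following hold:

- no node $w\ge v$ has been passed before, in any episode;
- at most $n$ episodes have ended at leaf $v-1$.

**Lemma 2.** *For every node $v$, $\Pr[E_v(0)]\le q$ and $\Pr[E_v(n_0)]\le1/10$.*

*Proof.* Fix $n$. Define a *blocked* environment in which every node $w\ge v$ sends the episode left regardless of the actions. Features and losses follow the same formulas as before. The interaction stops just before an $(n+1)$st loss from leaf $v-1$ would be revealed.

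Let $Y$ be the transcript of the blocked interaction. Let $A$ be the event that some string typed at node $v$ in $Y$ matches $z_v$ in at least $3m/4$ positions. With shared randomness, the real and blocked interactions agree until a node $w\ge v$ is passed or the blocked one stops. Hence $\Pr[E_v(n)]\le\Pr[A]$.

Condition on the procedure's random choices and on all codes except $z_v$. Blocked episodes end at leaves at most $v-1$. Features depend on $z_v$ only at nodes to the right of $v$ at the same depth, and these are never visited. No branch depends on $z_v$. So $z_v$ affects $Y$ only through at most $n$ losses at leaf $v-1$.

These losses are Bernoulli with means in $[1/4,3/4]$. Flipping one bit of $z_v$ changes each conditional mean by $\delta/m$. Apply the chain rule and the inequality $\mathrm{kl}(p\|p')\le(p-p')^2/(p'(1-p'))$. The laws of $Y$ under two codes that differ in one bit then have divergence at most $\frac{16}3n\delta^2/m^2$.

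By convexity, the information about a fair bit is at most a quarter of the sum of the divergences in the two directions. Since the bits of $z_v$ are independent,

$$I(z_v;Y)\ \le\ \sum_{i=1}^mI(z_{v,i};Y\mid z_{v,-i})\ \le\ \frac{8n\delta^2}{3m}.$$

The transcript contains at most $N_1+1$ strings typed at $v$. Under the product of the marginals of $z_v$ and $Y$, Hoeffding's inequality and a union bound give $A$ probability at most $q$. When $n=0$ this product is the true law, which proves the first claim.

In general, data processing applied to the indicator of $A$ gives $\Pr[A]\ln(1/q)\le I(z_v;Y)+\ln2$. By (2), $\ln(1/q)\ge m/16$. For $n=n_0$ we obtain

$$\Pr[A]\le\frac{48\,n_0\delta^2}{m^2}+\frac{16\ln2}m\le0.048+0.028<\frac1{10}.\qquad∎$$

**Lemma 3.** *A procedure playing at most $N_1+1$ episodes reaches leaf $T-1$ with probability at most $1/4$.*

*Proof.* Suppose it reaches that leaf and no event $E_w(0)$ occurs. Fix $v$, and let $w$ be the first node at least $v$ ever to be passed. Before that moment no episode ended at a leaf at least $v$. If $w>v$, then none ended at leaf $w-1$, so $E_w(0)$ would occur. Hence $w=v$.

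It follows that for each $v$, either $E_v(n_0)$ occurs or at least $n_0+1$ episodes end at leaf $v-1$. At most $N_1$ episodes end at leaves other than $T-1$, so the second alternative holds for at most $(T-1)/2$ nodes. At least half of the events $E_v(n_0)$ therefore occur. By Lemma 2 and Markov's inequality, this has probability at most $1/5$. The total probability is at most $1/5+Tq\le1/5+e^{-25}<1/4$. ∎

*Proof of Theorem 1.* We treat $\Pi^{\otimes d}$, which includes the case $d=1$. Take $d$ copies of the environment with independent codes, one on each copy of $\mathcal X$. Start each episode in a uniformly random copy. Lemma 1 holds copy by copy, and so holds for the combined MDP.

Let the learner use $N\le dN_1/4$ episodes, and then run one test episode of its output in a uniformly random copy. By Markov's inequality, that copy received more than $N_1$ training episodes with probability at most $1/4$.

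For any fixed copy, consider the procedure that simulates the other copies, aborts before exceeding $N_1$ training episodes in the fixed one, and otherwise plays the test episode there. Lemma 3 applies to it. The test episode therefore reaches the last leaf with probability at most $1/2$, and Lemma 1 gives $\mathbb E\,\mathrm{Reg}_0\ge\delta/8$.

The expected losses of any two policies differ by at most $\delta T$, and $\beta T\le1/64$. Hence

$$\mathbb E\,\mathrm{Reg}_\beta\ \ge\ (1-\beta)\frac\delta8-\beta\delta T\ \ge\ \Big(\frac{127}{1024}-\frac1{64}\Big)10\epsilon\ >\ \epsilon.$$

This expectation includes the random codes, so some fixed choice of codes satisfies the inequality. Finally, $T\ge\min\{L,1/(128(\epsilon+\beta))\}$ and $m\ge H/(2\log_2(1/\epsilon))$. By (2), the budget $dN_1/4$ exceeds the one in the theorem when $c$ is small enough. ∎

## B PROOF OF THEOREM 2

**Part (a).** Within a batch, the examples are i.i.d. and $\mathbb E\,\hat c(g(x_h))=J((\pi^k)^{h\to g})$. A class of VC dimension $d$ has Rademacher complexity $O(\sqrt{d/n})$ (Bartlett & Mendelson, 2002). Since $\hat c(g(x))=\hat c(0)+(\hat c(1)-\hat c(0))g(x)$, symmetrization and contraction show that the oracle's answer has expected excess cost at most some $\eta=O(\sqrt{d/n})$. Averaging over $h$,

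$$\mathbb E[J(\pi^{k+1})\mid\pi^k]\le J(\pi^k)-\mathrm{Reg}_0(\pi^k)/H+\eta.$$

Put $G_k=\mathbb E[J(\pi^{\rm ref})-J(\pi^k)]$ and $\rho=1+\beta/H$. Because $\pi^k\in\Pi^H$, we have $\mathrm{Reg}_0(\pi^k)\ge0$. Therefore

$$\mathbb E\,\mathrm{Reg}_\beta(\pi^k)\le\mathbb E\,\mathrm{Reg}_0(\pi^k)-\beta G_k\le H(G_{k+1}-\rho G_k)+H\eta.$$

Multiply by $\rho^{M-1-k}$ and sum over $k$. The $G$ terms telescope to $G_M-\rho^MG_0\le1$. Since $\mathrm{Reg}_\beta$ is convex in $\mu$,

$$\mathbb E\,\mathrm{Reg}_\beta(\mu)\le\frac HW+H\eta,\qquad W=\sum_{k<M}\rho^k.$$

Take $n=O(H^2d/\epsilon^2)$ so that $H\eta\le\epsilon/2$. It remains to ensure $W\ge2H/\epsilon$.

- If $\beta\le\epsilon$, take $M=\lceil2H/\epsilon\rceil$.
- If $\beta>\epsilon$, then $W=(H/\beta)(\rho^M-1)$ and $\ln\rho\ge\beta/(2H)$, so $M=\lceil(2H/\beta)\ln(1+2\beta/\epsilon)\rceil$ suffices.

In both cases $Mn$ has the stated order. ∎

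**Part (b).** We use three published results.

1. *Experts* (Ben-David et al., 2009). There are $B\le(N+1)^L$ deterministic experts, each predicting from the features seen so far, with the following property. For every sequence $x_1,\dots,x_N$ and every $g\in\Pi$, some expert predicts $g(x_n)$ in every round.
2. *EXP4.P* (Beygelzimer et al., 2011). With two actions, costs in $[0,1]$, an adaptive adversary and $B$ experts plus the uniform one, the regret is $O(\sqrt{N\log(2B/p)})$ with probability at least $1-p$.
3. *Sequential symmetrization* (Rakhlin et al., 2015). For an adapted sequence $Z_n$ and a class of bounded functions $f$,
$$\mathbb E\sup_f\sum_n\big[f(Z_n)-\mathbb E_{n-1}f(Z_n)\big]\le2\sup_{\mathbf z}\,\mathbb E_\sigma\sup_f\sum_n\sigma_nf\big(\mathbf z_n(\sigma_{<n})\big),$$
where the $\sigma_n$ are independent fair signs and each $\mathbf z_n$ is an arbitrary function of the earlier signs.

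Run one copy of EXP4.P over these experts at each step $h$, and give every copy the terminal loss. The histories of the copies define a policy $\pi^n$ for episode $n$. Return the uniform average of these policies.

Fix $h$, and let $x_n,a_n$ be the feature and action at that step in episode $n$. For the analysis, sample in advance one continuation from the current state for each action, and let $c_n\in[0,1]^2$ hold their losses. Then

$$\mathbb E_{n-1}c_n(a_n)=J(\pi^n),\qquad\mathbb E_{n-1}c_n(g(x_n))=J((\pi^n)^{h\to g}).$$

Consequently, $\mathbb E\max_g\sum_n[J(\pi^n)-J((\pi^n)^{h\to g})]$ is at most

$$\mathbb E\max_g\sum_n\big[c_n(a_n)-c_n(g(x_n))\big]+\mathbb E\max_g\sum_n\big[c_n(g(x_n))-\mathbb E_{n-1}c_n(g(x_n))\big].$$

By the first two results with $p=1/N$, the first term is $O(\sqrt{NL\log(N+1)})$.

For the second term, apply the third result with $Z_n=(x_n,c_n)$. For any $\mathbf z$, the supremum over $g$ is at most a maximum over the $B$ experts. Each expert's sum is a martingale with increments in $[-1,1]$, so the expected maximum is at most $\sqrt{2N\ln B}$.

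Summing over $h$ and dividing by $N$ gives $\mathbb E\,\mathrm{Reg}_0=O(H\sqrt{L\log(N+1)/N})$, which implies the claim. ∎

## C PROOF OF THEOREM 3

The assumption yields a polynomial-time generator $G:\{0,1\}^\lambda\to\{0,1\}^\lambda\times\{0,1\}$ whose output on a uniform seed is indistinguishable from uniform by polynomial-size circuits (Håstad et al., 1999).

**The class.** Let $R=\lambda^r$ and $\mathcal X=\{1,\dots,R\}\times\{0,1\}^\lambda$. If $k\ge2$ and $G(\kappa)=(\kappa',b)$, we say that $(k,\kappa)$ has *parent* $(k-1,\kappa')$ and *assigns* it the label $b$. The *chain* of $y$ consists of $y$ and its ancestors.

Define $g_y$ to be $1$ at $y$, to equal the label assigned along this chain at each proper ancestor of $y$, and to be $0$ elsewhere. Let $\Pi_\lambda$ consist of all the $g_y$ and the zero function. Then $\log|\Pi_\lambda|=O(\lambda)$, and each member can be evaluated with at most $R$ calls to $G$.

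**VC dimension.** Suppose $g_y(x)=g_y(x')=1$ with $x\ne x'$. Both points lie on the chain of $y$, so we may assume that $x$ is an ancestor of $x'$. Any member that labels $x'$ with $1$ has $x'$ on its chain, and so agrees with $g_y$ at $x$. No pair is therefore shattered, while every single point is.

**The oracle.** Fix a data set on which $g_y$ is not identically zero. Let $x$ be the data point of largest index $k$ with $g_y(x)=1$. Then $g_x$ and $g_y$ agree on the whole data set. An exact oracle thus needs to try only the zero function and $g_x$ for each data point $x$.

**The environment.** Use the parameters of Appendix A with $\beta=0$ and $d=1$, taking $T$ to be the largest power of two at most $R/64$. Only the codes and features change.

For each step $h\le Dm$, independently draw a uniform point $x_{h,R}$ of index $R$. For $k<R$, let $x_{h,k}=(k,\kappa_{h,k})$ be its ancestors and $b_{h,k}$ their assigned labels. If $h$ is the $i$th step of a block, then the $k$th node $v_k$ of that depth shows the feature $x_{h,k}$ and has $z_{v_k,i}=b_{h,k}$. Lemma 1 holds with $\pi_h^*=g_{x_{h,R}}$.

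**Progress at one node.** Consider the procedure that runs the learner and then one test episode. Fix a node $v=v_k$. The inequality $\Pr[E_v(n)]\le\Pr[A]$ from Lemma 2 holds for any codes and features.

The blocked environment uses the $m$ chains at the depth of $v$ only through the pairs $(\kappa_{h,k},b_{h,k})$. Indeed, the keys $\kappa_{h,k}$ determine the features at $v$ and all features and codes to its left at that depth. The bits $b_{h,k}$ form $z_v$. Nodes to the right of $v$ at that depth are never visited.

Each pair results from at most $R$ iterations of $G$ on a uniform seed. By a hybrid argument over at most $mR$ applications of $G$, the pairs are jointly indistinguishable from uniform. Given the pairs, a polynomial-size circuit can sample the other chains, run the blocked interaction and test $A$, with negligible sampling error. Replacing the pairs by uniform ones therefore changes $\Pr[A]$ negligibly. Because security is against circuits, this holds uniformly in $v$.

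After the replacement, $z_v$ is uniform and independent of everything else that the blocked environment uses. Conditioning on all of that, the calculation in Lemma 2 applies unchanged. Both bounds of Lemma 2 thus hold up to a negligible term.

Since $T\le\mathrm{poly}(\lambda)$, the probability in Lemma 3 is at most $1/5+e^{-25}+o(1)$, which is below $1/4$ for large $\lambda$. The conclusion follows as in Theorem 1. ∎

## D THE ROLE OF THE TWO RESTRICTIONS

**Short horizons.** Play uniformly random actions, and estimate $J(\pi)$ for all $\pi\in\Pi^H$ with importance weights $2^H$. The events "the actions agree with $\pi$" form a class of VC dimension $O(dH\log(2H))$. So $2^{O(H)}d/\epsilon^2$ episodes find a policy within $\epsilon/H$ of the best in $\Pi^H$ in expectation, and this policy has $\mathbb E\,\mathrm{Reg}_0\le\epsilon$. An exponent above 2 therefore requires $H=\Omega(\log(1/\epsilon))$.

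**Policies that read their own past actions.** Such a policy can make its regret small by playing worse whenever it notices a deviation. Assume realizability and fix $\pi^0\in\Pi^H$. Learn $g_1,\dots,g_H$ in order, each from one batch as in Algorithm 1, rolling in with the earlier $g$'s and rolling out with $\pi^0$.

For a state $s$ at step $h$, let
$$e(s)=Q^{\pi^0}(s,g_h(\phi(s)))-\min_aQ^{\pi^0}(s,a)\ge0.$$
Realizability gives $\mathbb E\,e(s_h)\le\eta$ along trajectories of $g$. By telescoping, the expected loss of following $g$ from $s_h$ is at most

$$\min_aQ^{\pi^0}(s_h,a)+\mathbb E\Big[\sum_{k\ge h}e(s_k)\,\Big|\,s_h\Big].$$

Return the rule that follows $g$ until some action differs from the one $g$ prescribes, and follows $\pi^0$ afterwards. A deviation at $s_h$ either changes nothing or has expected loss at least $\min_aQ^{\pi^0}(s_h,a)$. Hence $\mathbb E\,\mathrm{Reg}_0\le H^2\eta$, and $O(H^5d/\epsilon^2)$ episodes suffice. This rule obtains low regret by discarding what it has learned after a deviation, which is why we measure regret on feature-based policies.
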